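# Matching Bounds for Preference-Based Rank Elicitation under the Mallows Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner adaptively requests pairwise comparisons from a Mallows model on $M$ items with unknown center and unknown spread $\phi$, and may fail with probability $\delta\le1/4$. We bound the expected number of comparisons for the three goals of Busa-Fekete, Hüllermeier and Szörényi (2014). Let $\rho=(1-\phi)/(1+\phi)$. The distribution can be learned to KL divergence $\epsilon\le1$ with
$$O\Big(\frac M{\rho^2}\log\Big(1+\frac{M\rho^2}{\epsilon}\Big)+\frac M\epsilon\log\frac1\delta\Big)$$
comparisons, which answers their open question. This is optimal among learners that output a Mallows model, provided $\epsilon$ is below a small constant times $\min(1,M^3\rho^2)$. For fixed $\phi$, we also show that the top item costs $\Theta(M+\log M\log(1/\delta))$ comparisons, and we find the exact leading constant for the most probable ranking as $M\to\infty$.

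## 1. Introduction

People find it easier to choose between two options than to rank a long list. It is therefore natural to ask how many such choices are needed to learn the preferences of a population. Busa-Fekete, Hüllermeier and Szörényi (2014), henceforth BHS, posed this question for the Mallows model. They considered three targets: the most preferred item (MPI), the most probable ranking (MPR), and the distribution up to KL divergence $\epsilon$ (KLD).

Their bounds rest on the winning probability of an item against its immediate neighbor. In this paper, we use the way this probability varies with the distance in the center ranking. The results are as follows.

- **MPI.** For fixed $\phi$, the complexity is $\Theta(M+\log M\log(1/\delta))$ (Theorem 4). The bound of BHS is $O(M\log(M/\delta))$, and later work gives $O(M\log(1/\delta))$.
- **MPR.** For fixed $\phi$ and $M\to\infty$, the complexity is $(1-\delta+o(1))\,[M\log_2M+M\log(M/\delta)/I(\phi)]$ for an explicit $I(\phi)$ (Theorem 6). The bound of BHS is $O(M\log M\log(M/\delta))$, and later work gives the order $M\log(M/\delta)$.
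- **KLD.** The bound in the abstract holds for all $\phi\in(0,1)$ and $\epsilon\le1$, with an absolute constant (Theorem 9). It is tight under the restrictions stated there (Theorem 10). It is at most $O(M(M+\log(1/\delta))/\epsilon)$, whereas the bound of BHS is at least of order $M^4/\epsilon^2$ and diverges as $\phi\to0$ or $\phi\to1$.

Section 2 reviews earlier work. Sections 3 and 4 fix the notation and the setting, and Section 5 collects properties of the model. Section 6 contains the algorithms and lower bounds, and Section 7 lists what remains open.

## 2. Related work

Bengs et al. (2021) survey preference-based bandits. The results closest to ours fall into two groups.

The first group makes no parametric assumption. When each comparison is correct with probability at least $(1+\rho)/2$ for a known $\rho$, Feige et al. (1994) find the maximum with $O(M\rho^{-2}\log(1/\delta))$ comparisons and sort with $O(M\rho^{-2}\log(M/\delta))$. Ren et al. (2019; 2020) handle unknown and unequal margins. For fixed $\phi$, their bounds have the same orders, which are optimal under constant noise.

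Gu & Xu (2023) found the exact cost of sorting with vanishing error when every comparison is correct with the same probability $p$. It is
$$(1+o(1))\Big(\frac1{\mathrm{kl}(p,1/2)}+\frac1{\mathrm{kl}(p,1-p)}\Big)M\log M,\tag{1}$$
where kl is the Bernoulli KL divergence. From their work we take the separate counting of near and far comparisons, and the device of giving up at random to gain a factor $1-\delta$. Both of our constants are strictly smaller than those in (1) at $p=1/(1+\phi)$.

The second group assumes a model. Busa-Fekete et al. (2019) learn Mallows models from complete rankings, using the exponential-family structure that we use in Lemma 2. Goldberger & Rudi (2026) treat top-$k$ identification in utility models as $\delta\to0$ on a fixed instance. Chen et al. (2022) found a transition between polynomial and exponential ranking error for passive Bradley–Terry data, and Lemma 8 has the same shape. We know of no earlier improvement of the KLD bound of BHS.

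Several of our tools are borrowed. Sorting with errors confined to nearby items was studied by Ajtai et al. (2016) and Maystre & Grossglauser (2017). Local re-sorting appears in Braverman & Mossel (2008). Grouping items around anchors follows Falahatgar et al. (2017; 2018); see also Chierichetti et al. (2026). Guessing an answer and then verifying it follows Karnin (2016).

## 3. Notation

The items form the set $[M]$, with $M\ge2$. A ranking $\sigma$ assigns the rank $\sigma_x$ to item $x$, and rank 1 is best. We write $\|\cdot\|$ for the Euclidean norm, and $\mathrm{Inv}(\sigma,\pi)$ for the set of pairs that $\sigma$ and $\pi$ order differently. The *gap* of a pair $\{x,y\}$ is $|\sigma_x-\sigma_y|$. We use the identity of Durbin & Stuart (1951):
$$\sum_{\{x,y\}\in \mathrm{Inv}(\sigma,\pi)}|\sigma_x-\sigma_y|=\sum_x\sigma_x(\sigma_x-\pi_x)=\tfrac12\|\pi-\sigma\|^2.\tag{2}$$

Logarithms are natural unless marked. The symbols $\lesssim$, $\asymp$ and $O$ hide absolute constants, while $O_\phi$ and $o(\cdot)$ may depend on $\phi$.

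Let $s(t)=1/(1+e^{-t})$. Differentiating in $b$ shows that $\mathrm{kl}(s(a),s(b))=\int_a^b(s(t)-s(a))\,dt$. Hence
$$\mathrm{kl}(s(a),s(b))\le|a-b|\,|s(a)-s(b)|,\qquad \mathrm{kl}(s(a),s(b))\le\tfrac12(a-b)^2\max s',\tag{3}$$
where the maximum is taken between $a$ and $b$, and $s'=s(1-s)\le1/4$. If $0\le b\le a$, concavity of $s$ improves the first bound by a factor $1/2$.

## 4. Preference-based rank elicitation

In each step the learner names two items and sees their order in a fresh random ranking. It stops after $N$ steps. For a Mallows model with center $\sigma$, the goals are:

- **MPI:** return the item of rank 1 in $\sigma$, which is the likeliest top item (BHS, Proposition 1).
- **MPR:** return $\sigma$.
- **KLD:** return a Mallows model $\widehat P$ with $\mathrm{KL}(P,\widehat P)<\epsilon$.

A learner is *$\delta$-correct* if, on every model, it stops almost surely and succeeds with probability at least $1-\delta$. Throughout, $\delta\le1/4$.

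The lower bounds use two standard facts. First, take two models with pairwise probabilities $p_{xy}$ and $p'_{xy}$, and let $N_{xy}$ count the comparisons of $x$ and $y$. For every event $E$ determined by the run,
$$\sum_{\{x,y\}}\mathbb E[N_{xy}]\,\mathrm{kl}(p_{xy},p'_{xy})\ge \mathrm{kl}(\mathbb P(E),\mathbb P'(E))\tag{4}$$
(Kaufmann et al., 2016, Lemma 1). By convexity of kl, (4) may be averaged over pairs of models. We also use $\mathrm{kl}(\alpha,\beta)\ge\alpha\log(1/\beta)-\log2$ and $\mathrm{kl}(1-\delta,\delta)\gtrsim\log(1/\delta)$.

Second, let $\sigma$ be uniform, let $Z$ be a record of the run, and suppose each output is valid for at most $V$ centers. Fano's inequality and the variational bound on mutual information give, for every subprobability $Q$ on records,
$$\mathbb E\log\frac{\mathbb P(Z\mid\sigma)}{Q(Z)}\ge(1-\delta)\log\frac{M!}V-\log2.\tag{5}$$

## 5. Mallows $\phi$-model

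Let $\phi=e^{-\theta}\in(0,1)$, so that $\rho=\tanh(\theta/2)$. The model gives a ranking $\omega$ the probability
$$P_{\theta,\sigma}(\omega)=\exp\big(-\theta\,|\mathrm{Inv}(\sigma,\omega)|-\psi(\theta)\big),\qquad \psi(\theta)=\sum_{j=1}^M\log\sum_{v=0}^{j-1}e^{-\theta v}.$$
An estimate may also have $\hat\theta=0$.

By Mallows (1957; BHS, Theorem 2), $x$ beats $y$ with probability $p_{xy}=F(\sigma_y-\sigma_x)$, where
$$F(k)=\frac{k+1}{1-\phi^{k+1}}-\frac k{1-\phi^k},\qquad F(-k)=1-F(k)\qquad(k\ge1).$$
Put $F(0)=1/2$, $p_k=F(k)$, $q_k=1-p_k$ and $\Delta_k=p_{k+1}-p_k$. In particular, $p_1=s(\theta)$ and $p_2=p_1(1+2\phi)/(1+\phi+\phi^2)$.

**Lemma 1.**

(a) The logit of $F$ is increasing on $\mathbb Z$, with increments at most $\theta$. Hence $p_k\le s(k\theta)$ and $\Delta_k\le\theta/4$.

(b) $\Delta_0=\rho/2$ and $\rho/3\ge\Delta_1\ge\Delta_2\ge\cdots$. Also, $\Delta_k\ge\frac\theta6e^{-(k+3)\theta}$ for $k\ge0$.

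(c) $\frac k6e^{-(k+1)\theta}\le\partial p_k/\partial\theta\le(k+1)p_kq_k$ for $k\ge1$.

(d) $F(d)\le2^{-1/2}e^{\theta d/8}$ for $d\in\mathbb Z$, and $q_k\le k\phi^k/(1-\phi^k)$ for $k\ge1$.

*Proof.* Substituting $u=e^t$ gives $\int s(x-t)s(t)\,dt=x/(1-e^{-x})$. The derivative of this function is $G=s*s'$, the distribution function of a sum of two independent logistic variables. Thus
$$p_k=\int_0^1G((k+y)\theta)\,dy\qquad(k\ge1).\tag{6}$$
The density $g=s'*s'$ is even and log-concave, so it decreases on $[0,\infty)$. Since $g(0)=1/6$ and $|s''|\le s'$, we have $g(x)\ge e^{-|x|}/6$. By Jensen's inequality, every mixture $H$ of translates of $s$ satisfies $H'\le H(1-H)$.

The last fact, together with (6) and $p_1=s(\theta)$, gives (a). Part (b) follows from $\Delta_1=\rho\phi/(1+\phi+\phi^2)$ and from $\Delta_k=\theta\int_0^1\!\int_0^1g((k+y+z)\theta)\,dy\,dz$ for $k\ge1$. For (c), differentiate (6), and use $e^{-|x|}/6\le g\le G(1-G)$ and Jensen's inequality.

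For (d) with $d\ge0$, note that $s(t)e^{-t/8}=s^{7/8}(1-s)^{1/8}\le7^{7/8}/8<2^{-1/2}$. For $d=-k$,
$$q_k\le1-G(k\theta)\le\min(\tfrac12,2e^{-k\theta/2})\le(\tfrac12)^{3/4}(2e^{-k\theta/2})^{1/4}.$$
Finally, $q_k=k\phi^k/(1-\phi^k)-(k+1)\phi^{k+1}/(1-\phi^{k+1})$. ∎

**Lemma 2.** Let $W=W(\theta)=\min(M,1/\rho)$ and $\Lambda(\theta,\hat\theta)=\int_\theta^{\hat\theta}(\hat\theta-t)\psi''(t)\,dt$. Then $\psi''(\theta)\asymp M\phi W^2$, and
$$\mathrm{KL}(P_{\theta,\sigma},P_{\hat\theta,\pi})=\Lambda(\theta,\hat\theta)+\hat\theta\sum_{\{x,y\}\in \mathrm{Inv}(\sigma,\pi)}(2p_{|\sigma_x-\sigma_y|}-1).\tag{7}$$

*Proof.* To get (7), expand the log-likelihood ratio, and use $\mathbb E|\mathrm{Inv}(\sigma,\omega)|=-\psi'(\theta)$ and Taylor's formula.

Next, $\psi''=\sum_j\mathrm{Var}\,V_j$, where $\mathbb P(V_j=v)\propto\phi^v$ on $\{0,\dots,j-1\}$. Comparison with an untruncated geometric variable gives $\mathbb EV_j^2\le\phi\min(j^2,2/\rho^2)$.

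For the lower bound, let $j\ge2$. If $\theta\ge1$, then $W\asymp1$ and $\mathrm{Var}\,V_j\ge\mathbb P(V_j=0)\mathbb P(V_j=1)\gtrsim\phi$. If $\theta<1$, each of the first $w=\min(j,\lceil2/\theta\rceil)$ values has probability at least $e^{-2}/w$, so $\mathrm{Var}\,V_j\gtrsim w^2$. ∎

## 6. Algorithms

The algorithms share three subroutines, none of which knows $\phi$.

**Duel$(x,y,\delta)$** is the test of BHS. It compares $x$ and $y$ until, after $n$ comparisons, the winning frequency differs from $1/2$ by more than $\sqrt{\log(4n^2/\delta)/(2n)}$.

**RoughSort** is merge sort with one comparison per decision. It costs at most $M\lceil\log_2M\rceil$. If the merges are evaluated lazily, its first $m$ outputs cost at most $M+m\lceil\log_2M\rceil$.

**Anchors$(S,\gamma,\delta)$**, for $\gamma\le1/20$, relies on noisy binary search. Given $n$ coins with nondecreasing biases $0=b_1\le\dots\le b_n=1$, one can find $j$ with $b_j<1/2+\gamma$ and $b_{j+1}>1/2-\gamma$, with probability $1-\delta$, using $O(\gamma^{-2}\log(n/\delta))$ flips (Gretta & Price, 2023, Theorem 1.1).

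The subroutine keeps a list of *anchors* $a_1,a_2,\dots$, initially empty. For each $x\in S$, it searches the coins $0,p_{xa_1},p_{xa_2},\dots,1$ and estimates the two returned biases to within $\gamma$. If an estimate is within $2\gamma$ of $1/2$, then $x$ joins the *cell* of that anchor. Otherwise $x$ is inserted at that place as a new anchor, with its own cell. Each search and each estimate has error probability $\delta/(3|S|)$.

**Lemma 3.**

(a) Duel errs with probability at most $\delta$ and has expected cost $O_\phi(\log(1/\delta))$.

(b) For every integer $K\ge1$, with probability at least $1-M^2e^{-K\theta/8}$, RoughSort places every item within $K\lceil\log_2M\rceil$ of its rank.

(c) Anchors costs $O(|S|\gamma^{-2}\log(|S|/\delta))$. With probability at least $1-\delta$, the anchors are correctly ordered, any two anchors have $|p_{xy}-1/2|>\gamma$, and each item and its anchor have $|p_{xy}-1/2|\le3\gamma$.

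*Proof.* (a) The error bound follows from Hoeffding's inequality and a union bound. Once the radius is below $\rho/4$, the duel survives step $n$ with probability at most $e^{-n\rho^2/8}$.

(b) By Lemma 1(d), with the stated probability all comparisons of gap above $K$ are right. Suppose that in two lists, $\sigma_x\le\sigma_y+e$ whenever $x$ precedes $y$. When their merge outputs $x$, the head $y'$ of the other list has $\sigma_x\le\sigma_{y'}+K$. So the merged list has the same property with $e+K$. In the end $e=K\lceil\log_2M\rceil$, which bounds every displacement.

(c) Use induction over the items. If $x$ becomes an anchor, both returned biases are more than $\gamma$ from $1/2$. The search guarantee then puts the first below $1/2-\gamma$ and the second above $1/2+\gamma$. Monotonicity of $F$ covers the other anchors. ∎

### 6.1. The most preferred item (MPI)

Rejecting each competitor separately costs $M\log(1/\delta)$. We instead reject an item through a chain of wins that ends at it. If that item were the best, the rank differences along the chain would have a negative sum. Lemma 1(d) makes such a chain exponentially unlikely in its length, so long chains need little evidence per link.

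**Algorithm 1: ChainMPI$(\delta)$.** For rounds $r=1,2,\dots$:

1. Set $L=\lceil\log(2r^2/\delta)\rceil$, $m=\min(M,r(L+1))$ and $D=r\lceil\log M\rceil\lceil\log_2M\rceil$.
2. Let $S$ be the first $\min(M,m+D)$ outputs of RoughSort. Run Anchors$(S,1/(20r),1/8)$. List $S$ cell by cell, followed by the other items, as $x_1,\dots,x_M$.
3. For $2\le a\le\min(r,M)$, run Duel$(x_1,x_a,e^{-L})$. The test passes if $x_1$ wins.
4. For $a>r$, call $x_{\min(a,m)-r}$ the *parent* of $x_a$. Set $t_a=\lceil\min(a,m)/r\rceil-1$ and $n_a=\lceil20L/t_a\rceil$. Compare $x_a$ repeatedly with its parent, scoring $+1$ when the parent wins and $-3$ otherwise. The test passes when the score reaches $n_a$.
5. Abandon the round if steps 3 and 4 would exceed $r^2(M+L\log M)$ comparisons. If all tests pass, return $x_1$.

**Theorem 4.** ChainMPI is $\delta$-correct, and
$$\mathbb EN=O_\phi\big(M+\log M\log(1/\delta)\big).$$
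Every $\delta$-correct learner, even one that knows $\phi$, has $\mathbb EN\gtrsim M+\theta^{-1}\log M\log(1/\delta)$ for some center.

*Proof.* **Correctness.** Consider a test in step 4 in which the parent wins with probability $p$. Let $z$ be the probability that the score ever reaches 1. It then reaches $n$ with probability $z^n$, and $z=p+(1-p)z^4$. If $z<1$, this gives
$$p=z\,\frac{1+z+z^2}{1+z+z^2+z^3}\ge\frac{3z}4.$$
If $z=1$, the drift is nonnegative, so $p\ge3/4$. In both cases $z\le4p/3$.

Condition on the list, and suppose the best item is $x_a\ne x_1$. If $a\le r$, its test passes with probability at most $e^{-L}$. Otherwise, following parents from $x_a$ gives a path with $t_a$ links, each with threshold at least $n_a$. The rank differences $d_i$, child minus parent, have a negative sum. By Lemma 1(d), all these tests pass with probability at most
$$\Big(\prod_i\tfrac43F(d_i)\Big)^{n_a}\le\Big(\frac4{3\sqrt2}\Big)^{t_an_a}\le e^{-t_an_a/20}\le e^{-L}.$$
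Summing over the rounds gives an error probability below $\delta$.

**Cost.** We have $|S|=O(r(L+\log^2M))$. So round $r$ costs $O(r^3(M+L\log M))$, which is $O(r^4(M+\log M\log(1/\delta)))$.

Let $r\ge r_0(\phi)$, where $r_0$ is large but independent of $M$ and $\delta$. Then $3/(20r)<\rho/2$. By Lemma 3, with probability at least $3/4$, the items $x_1,\dots,x_m$ are the $m$ best in their true order.

In that case each parent wins with probability at least $p_r\ge7/8$, so test $a$ has expected length at most $2n_a$. Since $t_a\ge a/(2r)$ for $r<a\le m$ and $t_a=L$ for $a>m$,
$$\sum_an_a\le21M+40rL\log M.$$
The duels cost $O_\phi(rL)$ in expectation, and one of them errs with probability at most $1/r$. By Markov's inequality, the round therefore returns with probability at least $1/2$ if $r_0$ is large enough. Summing the round costs against this geometric tail gives the upper bound.

**Lower bound.** For $a\ge2$, let $\sigma^a$ move the item of rank $a$ to the top. Consider a comparison of ranks $b<c$, and put $k=c-b$. By (3) and Lemma 1(a), its divergence between $\sigma$ and $\sigma^a$ is

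- at most $a\theta$ if $a\in\{b,c\}$;
- at most $\theta\Delta_{k-1}$ if $b<a<c$;
- zero otherwise.

Since $(k-1)\Delta_{k-1}\le1/2$, these divergences, weighted by $1/a$, sum to at most $3\theta$. So (4) gives $3\theta\,\mathbb EN\ge\mathrm{kl}(1-\delta,\delta)\sum_{a=2}^M1/a$.

Now let $\sigma$ be uniform. List the items in the order in which the learner first compares or outputs them, and complete the list arbitrarily. Each new item has a uniform rank among the unused ranks. Hence the best item is among the first $\lfloor M/2\rfloor$ with probability at most $1/2$. On success it is among the first $2N+1$. So $2N\ge\lfloor M/2\rfloor$ with probability at least $1/4$. ∎

### 6.2. The most probable ranking (MPR)

Exchanging two adjacent items reverses their own comparison. It also changes their gaps to the two outer neighbors from 1 to 2. The evidence from these three pairs is
$$I(\phi)=\mathrm{kl}(p_1,q_1)+2\,\mathrm{kl}(p_1,p_2).$$
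Put $I_1=I(\phi)$. The corresponding quantity for pairs of gap $k\ge2$ is $I_k=2\,\mathrm{kl}(p_k,p_{k+1})+2\,\mathrm{kl}(p_k,p_{k-1})$.

**Lemma 5.** We have $\mathrm{kl}(p_1,p_2)\le\mathrm{kl}(p_1,q_1)$ and $I(\phi)\le\mathrm{kl}(p_1,q_2)$. Moreover, $I_k\le I(\phi)$ for all $k$, and $I_k\to0$ as $k\to\infty$.

*Proof.* Note that $\mathrm{kl}(p_1,q_1)=\theta\rho$. By (3) and Lemma 1, $\mathrm{kl}(p_1,p_2)\le\theta\rho/3$, and for $k\ge2$,
$$I_k\le2\theta\Delta_k+\theta\Delta_{k-1}\le3\theta\Delta_{k-1}\le\theta\rho.$$
For the remaining claim,
$$\mathrm{kl}(p_1,q_2)-I(\phi)=p_1\Big[(1-2\phi)\log\frac{q_1}{q_2}+(2-\phi)\log\frac{p_2}{p_1}\Big].$$
This is nonnegative if $\phi\le1/2$. Otherwise, use $\log(q_1/q_2)\le\Delta_1/q_2$ and $\log(p_2/p_1)\ge\Delta_1/p_2$. It then suffices that $(2\phi-1)p_2\le(2-\phi)q_2$. This reads $4\phi^2-1\le4\phi^2-\phi^4$, which is true. ∎

The algorithm builds a nearly correct list and verifies each link together with the two links next to it. Let $\eta=(\log M)^{-1/4}$ and $D=\lceil\log^2M\rceil\lceil\log_2M\rceil$. Duels use error probability $\delta/(4M^3)$, and their results are stored and reused. To *fall back* means to return the result of merge sort with duels. We fall back at once if $M$ is below a large absolute constant.

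**Algorithm 2: TripleMPR$(\delta)$.**

1. Draw $\lceil M^{2/3}\rceil$ distinct items at random. Merge sort them, deciding each pair by its winning frequency $\hat p$ in $\lceil\eta^{-2}\log(4M)\rceil$ comparisons. Record the least value of $\max(\hat p,1-\hat p)$. Let $\tilde p$ be the median of $\lceil8\log(4M/\delta)\rceil$ independent repetitions.
2. Set $u=\tilde p-2\eta$ and $v=\tilde p+2\eta$. Fall back if $u<1/2+\eta$. Let $u_2$ be the value of $p_2$ in the model with $p_1=u$, and fall back if $v\ge u_2$. Set $J=\mathrm{kl}(u,1-u)+2\,\mathrm{kl}(v,u_2)$ and $n=\lceil\log(4M/\delta)/J\rceil$.
3. Run RoughSort and cut the positions into blocks of length $D$, the last possibly shorter. The *window* of a block extends it by up to $D$ positions on each side. Merge sort a separate copy of each window, using majorities of $2\lceil(\log\log M)^2\rceil+1$ comparisons. For each position $a$ in the block, let $x_a$ be the item that lands there.
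4. Compare each pair $x_a\ne x_{a+1}$ afresh $n$ times. Call the link *typical* if the winning frequency of $x_a$ lies in $[u,v]$. For $2\le a\le M-2$, *certify* the ordered pair $(x_a,x_{a+1})$ if $x_{a-1},\dots,x_{a+2}$ are distinct and their three links are typical.
5. Duel all uncertified consecutive pairs of distinct items. Call $a$ a *break* if $x_a=x_{a+1}$ or if $x_{a+1}$ wins such a duel. If there is no break, return the list.
6. Choose a break $a$. If all blocks that meet $\{a,a+1\}$ have been recomputed before, fall back. Otherwise recompute them from their windows, now using duels, and go to step 5.

The final learner returns an arbitrary ranking with probability $\delta(1-1/\log M)$, and otherwise runs TripleMPR$(\delta/\log M)$. For small $M$ it simply falls back.

**Theorem 6.** This learner is $\delta$-correct. Let
$$T=M\log_2M+\frac{M\log(M/\delta)}{I(\phi)}.$$
For fixed $\phi$ and $M\to\infty$, uniformly in $\delta\le1/4$, it has $\mathbb EN\le(1-\delta+o(1))\,T$. Every $\delta$-correct learner, even one that knows $\phi$, has $\mathbb EN\ge(1-\delta-o(1))\,T$ for some center.

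*Proof.* For the upper bound, it suffices to show that TripleMPR$(\delta)$ is $\delta$-correct and has expected cost at most $(1+o(1))T$.

**The estimate $\tilde p$.** A random set of $m$ items contains no pair of gap 1 with probability $\binom{M-m+1}m/\binom Mm\le e^{-m(m-1)/M}$. So with probability at least $3/4$, a repetition in step 1 contains such a pair and all its frequencies are accurate to within $\eta$.

In that case the recorded value is at least $p_1-\eta$. If some decision was wrong, the value is at most $1/2+\eta$. If none was wrong, the sort compared the pair of gap 1, so the value is at most $p_1+\eta$. By Hoeffding's inequality, $|\tilde p-p_1|\le\eta$ with probability at least $1-\delta/(4M)$. Call $\tilde p$ *accurate* in this case.

**Correctness.** Condition on an accurate $\tilde p$ and on the list from step 3. Then $u\le p_1$, and so $u_2\le p_2$ by Lemma 1(c). By Chernoff's bound, a link with $d=\sigma_{x_{a+1}}-\sigma_{x_a}$ is typical with probability at most
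$$e^{-n\,\mathrm{kl}(v,u_2)}\ \ (d\ge2),\qquad e^{-n\,\mathrm{kl}(u,1-u)}\ \ (d=-1),\qquad e^{-n\,\mathrm{kl}(u,1-u_2)}\ \ (d\le-2).$$
Apply Lemma 5 to the model with $p_1=u$, noting that $\mathrm{kl}(v,u_2)\le\mathrm{kl}(u,u_2)$. It shows that the first bound is the largest of the three, and that the third is at most $e^{-nJ}$.

If $d=-1$ and the four items are distinct, neither neighboring link has difference $+1$. The three links use independent comparisons, so all are typical with probability at most $e^{-nJ}$.

Hence some wrong pair is certified with probability at most $Me^{-nJ}\le\delta/4$. Some duel errs with probability at most $\delta/(4M)$. Outside these events, the returned list has $M$ strictly increasing ranks, so it is $\sigma$.

**Cost.** Step 1 costs $o(M\log(M/\delta))$. Step 3 costs $M\log_2M+O(M(\log\log M)^3)$.

If $\tilde p$ is accurate and $M$ is large, step 2 does not fall back and $J=I(\phi)+o(1)$. Whenever step 4 is reached, $J\ge8\eta^2$. So step 4 has expected cost at most $(1+o(1))M\log(M/\delta)/I(\phi)$.

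Given the past, each duel has expected cost $O_\phi(\log(M/\delta))$. It remains to show that the expected number of duels is $o(M)$. There are always $O(M\log M)$ duels, so events of probability $O_\phi(1/M)$ can be ignored. We may thus restrict to the event that $\tilde p$ is accurate, RoughSort has displacement at most $D$, and no duel errs.

Items to the left of a window then have smaller ranks than all positions of its block, and items to the right have larger ranks. So a correctly sorted window fills its block correctly. In step 3, a block is wrong with probability at most $9D^2e^{-\rho^2(\log\log M)^2}=o(1/\log M)$.

Every break touches a wrong block. Step 6 repairs that block, at the price of $O(D\log D)$ duels including those for the new links. Finally, $[p_1-\eta,p_1+\eta]\subseteq[u,v]$. So a link whose four items are correctly placed stays uncertified with probability at most $6e^{-2n\eta^2}=o(1)$. Together these facts give $o(M)$ duels in expectation.

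**Lower bound.** Let $\sigma$ be uniform and $K=\lceil\log M\rceil$. Let $N_{\rm near}$ count the comparisons of gap at most $K$, and $N_{\rm far}$ the others.

Let $\sigma^a$ exchange the items of ranks $a$ and $a+1$. The divergences of one comparison of gap $k$ between $\sigma$ and $\sigma^a$ sum over $a$ to at most $I_k$. The map $\sigma\mapsto\sigma^a$ is an involution, and the $M-1$ rankings $\sigma^a$ are distinct. So the average of $\mathbb P_{\sigma^a}(\text{output}=\sigma)$ over $\sigma$ and $a$ is at most $\delta/(M-1)$. By (4) and Lemma 5,
$$\mathbb EN_{\rm near}+o(1)\,\mathbb EN_{\rm far}\ge(1-\delta-o(1))\,M\log(M/\delta)/I(\phi).\tag{8}$$

Next, add to the record the signed rank difference of each near pair that is compared. These pairs form a growing graph. Within a component, the record determines all rank differences. Define $Q$ by running the learner with the following responses.

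- Within a component, use the true law of the response.
- Between components, give each of the two far responses probability $(1-1/K)/2$, and each of the $4K$ near responses probability $1/(4K^2)$.

At most $M-1$ near comparisons join two components. So (5) gives
$$\mathbb EN_{\rm far}\log\frac2{1-1/K}+M\log(4K^2)\ge(1-\delta)\log M!-\log2.$$
Thus $\mathbb EN_{\rm far}\ge(1-\delta-o(1))M\log_2M$. Adding (8) completes the proof. ∎

**Remark 7.** Take $\phi=1/2$ and $\delta=1/\log M$. The coefficient of $M\log M$ in Theorem 6 is about $5.05$. The coefficient in (1), at the same adjacent winning probability $2/3$, is about $21.99$.

### 6.3. Kullback–Leibler divergence (KLD)

By (7), misplacing nearby items is cheap when $\phi$ is close to 1, so the center need not be found exactly. We first call Anchors$([M],1/20,\delta/(4M))$. Let $K$ be the number of anchors, and let $c(x)$ be the index of the cell of $x$.

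Suppose this call succeeds. By Lemma 1(a) and (d), any two anchors have gap above $1/(5\theta)$, and each item has gap below $6/\theta$ to its anchor. There are two cases.

- If $K=M$, we know $\sigma$, and $\theta>1/5$.
- If $K<M$, then $\theta<6$. Cell sizes and gaps between consecutive anchors are then at most $1+12/\theta\le18/\theta$.

In the second case,
$$M\theta/18\le K\le1+5M\theta,\qquad\text{and so}\qquad M/K\asymp W.\tag{9}$$
The following procedure handles this case.

**Procedure 3: Refine$(n)$.**

1. For each item $x$ and each anchor $a_j$ with $|j-c(x)|<60$, estimate $p_{xa_j}$ from $n$ fresh comparisons. Use $1/2$ if $x=a_j$.
2. Orient each pair $\{x,y\}$. If $|c(x)-c(y)|\ge60$, follow the order of the cells. Otherwise prefer the item with the larger estimate against $a_{\min(c(x),c(y))}$.
3. Let $R_x$ be one plus the number of items preferred to $x$. Let $\pi$ sort the items by $R_x$. Ties here and in step 2 are broken arbitrarily.
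4. Set $k=\lceil M/(2K)\rceil$. Repeat $Mn$ times: draw $a$ uniformly from $[M-k]$, and compare the items at positions $a$ and $a+k$ of $\pi$.
5. Choose $\hat\theta\in[0,\min(6,18K/M)]$ so that $p_k(\hat\theta)$ is closest to the winning frequency of the earlier item in step 4. Return $(\hat\theta,\pi)$.

**Lemma 8.** Refine$(n)$ costs $O(Mn)$. Suppose Anchors succeeded with $K<M$. There is an absolute $c_0>0$ such that, for each $\lambda>0$, with probability at least $1-3e^{-\lambda}$,
$$\theta^2\|\pi-\sigma\|^2+MW^2(\hat\theta-\theta)^2\lesssim\frac{Me^{-c_0n\theta^2}+\lambda}n.$$

*Proof.* Pairs oriented by their cells are right, because their anchors have gap above $12/\theta$.

For any other pair, both items are within $O(1/\theta)$ ranks of the anchor $a_j$ used in step 2. By Lemma 1(b), their winning probabilities against $a_j$ differ by at least $2\kappa\theta|\sigma_x-\sigma_y|$, for an absolute $\kappa>0$. Let $e_{xj}$ be the absolute errors in step 1. If the pair is oriented wrongly, one of its two errors is at least $\kappa\theta|\sigma_x-\sigma_y|$. Charge the pair to that error.

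An item belongs to at most two pairs of each gap. So the sum $\Gamma$ of the gaps of all wrongly oriented pairs satisfies
$$\theta^2\Gamma\le2\kappa^{-2}\sum_{x,j}e_{xj}^2\,\mathbf 1\{e_{xj}\ge\kappa\theta\}.$$
There are at most $119M$ errors, and they are independent. Hoeffding's inequality gives $\mathbb P(\exp(ne_{xj}^2)\ge y)\le2y^{-2}$. Integrating this tail yields
$$\mathbb E\exp\big(ne_{xj}^2\mathbf 1\{e_{xj}\ge\kappa\theta\}\big)\le1+4e^{-n\kappa^2\theta^2}.$$
By Markov's inequality, $\theta^2\Gamma\lesssim(Me^{-n\kappa^2\theta^2}+\lambda)/n$ with probability at least $1-e^{-\lambda}$.

If $x$ lies in $w$ wrongly oriented pairs, then $|R_x-\sigma_x|\le w$, and the gaps of these pairs sum to at least $w^2/4$. Hence $\|R-\sigma\|^2\le8\Gamma$. By the rearrangement inequality, $\pi$ is a ranking nearest to $R$. So $\|\pi-\sigma\|^2\le32\Gamma$, which bounds the first term.

Since $F$ is $\theta/4$-Lipschitz and $M-k\ge M/3$, the winning probability in step 4 is within $\frac32\theta\|\pi-\sigma\|/\sqrt M$ of $p_k(\theta)$. The observed frequency is within $\sqrt{\lambda/(Mn)}$ of that probability, except with probability $2e^{-\lambda}$.

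By (9), the interval in step 5 contains $\theta$. Every $t$ in it has $(k+1)t\le21$, so Lemma 1(c) gives $p_k'(t)\gtrsim k\asymp W$. Therefore
$$W|\hat\theta-\theta|\lesssim\sqrt{\lambda/(Mn)}+\theta\|\pi-\sigma\|/\sqrt M,$$
which bounds the second term. ∎

The right value of $n$ depends on $\theta$, so we call Refine twice. Let $A$ be a large absolute constant, and put
$$L=\log\frac{12}\delta,\qquad \xi=\sqrt{\epsilon/M},\qquad f(t)=\frac{\log(1+t^2/\xi^2)}{t^2}.$$
The function $f$ is decreasing and at most $M/\epsilon$.

**Algorithm 4: AnchorKLD$(\delta,\epsilon)$.**

1. Run Anchors$([M],1/20,\delta/(4M))$, and set $n_1=\lceil AL/\epsilon\rceil$.
2. If $K=M$, compare the first two anchors $Mn_1$ times, and let $\hat q$ be the winning frequency of the second. Set $\tilde q=\min\{(\sqrt{\hat q}+\xi/\sqrt A)^2,\ s(-1/5)\}$. Return the order of the anchors and $\hat\phi=\tilde q/(1-\tilde q)$.
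3. Otherwise, let $\theta_1$ be the estimate from Refine$(n_1)$. Set $\tau=\theta_1+\xi$ and $n_2=n_1+\lceil Af(\tau)\rceil$. Return Refine$(n_2)$.

**Theorem 9.** For all $M\ge2$, $\phi\in(0,1)$ and $0<\epsilon\le1$, AnchorKLD is $\delta$-correct, and
$$\mathbb EN\lesssim\frac M{\rho^2}\log\Big(1+\frac{M\rho^2}\epsilon\Big)+\frac M\epsilon\log\frac1\delta.\tag{10}$$
On every run, $N\lesssim M(M+\log(1/\delta))/\epsilon$.

*Proof.* For correctness, assume that Anchors succeeds.

**Case $K=M$.** Chernoff's bound and $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$ give $|\sqrt{\hat q}-\sqrt{q_1}|\le\xi/\sqrt A$, except with probability $2e^{-L}$. Then $1/5\le\hat\theta\le\theta$ and $\hat\phi^{1/2}-\phi^{1/2}\lesssim\xi/\sqrt A$. By Lemma 2, the divergence is
$$\Lambda(\theta,\hat\theta)\lesssim M\int_{\hat\theta}^\theta(t-\hat\theta)e^{-t}dt\lesssim M\hat\phi\min\{1,(\theta-\hat\theta)^2\}\lesssim M(\hat\phi^{1/2}-\phi^{1/2})^2\lesssim\frac\epsilon A.$$

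**Case $K<M$.** Apply Lemma 8 to the first call, with $\lambda=ML$. It gives $|\theta_1-\theta|\lesssim\sqrt{\epsilon/A}\,(\theta+1/M)$. For large $A$, therefore,
$$\tfrac12(\theta+\xi)\le\tau\le\tfrac32(\theta+\xi).\tag{11}$$

We claim that $e^{-c_0n_2\theta^2}/n_2\lesssim\xi^2/A$. Since $\tau\ge\xi$, we have $1/n_2\lesssim\tau^2/A$. If $\theta\le\xi$, then $\tau\le3\xi$, and the claim follows. Otherwise $\tau\le3\theta$, and the claim follows from
$$e^{-c_0n_2\theta^2}\le(1+\tau^2/\xi^2)^{-c_0A/9}\le\xi^2/\tau^2.$$

Lemma 8, applied to the second call with $\lambda=L$, now gives
$$\theta^2\|\pi-\sigma\|^2+MW^2(\hat\theta-\theta)^2\lesssim\epsilon/A.\tag{12}$$
In particular $|\hat\theta-\theta|\le(\theta+1/M)/2$. So $\psi''\lesssim MW^2$ between $\theta$ and $\hat\theta$, and $\Lambda(\theta,\hat\theta)\lesssim\epsilon/A$.

By (2) and Lemma 1(a), the other term of (7) is at most $\hat\theta\theta\|\pi-\sigma\|^2/4$. If $\theta\ge1/M$, then $\hat\theta\le2\theta$. If $\theta<1/M$, then $W=M$, and (12) with $\|\pi-\sigma\|\le M^{3/2}$ gives $|\hat\theta-\theta|\,\|\pi-\sigma\|\lesssim\sqrt{\epsilon/A}$. Either way, this term is $O(\epsilon/A)$.

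For large $A$ the divergence is thus below $\epsilon$ in both cases. The failure probability is at most $\delta/(4M)+3e^{-ML}+3e^{-L}\le\delta$.

**Cost.** Anchors costs $O(M\log(M/\delta))$, and $\log M\le f(1)\le f(\rho)$. When (11) holds, $\tau\ge\theta/2\ge\rho$. So the total cost is $O(Mf(\rho)+ML/\epsilon)$, except with probability $O(1/M)$. Since $f\le M/\epsilon$, the cost is always $O(M^2/\epsilon+ML/\epsilon)$. These two bounds give (10). ∎

**Theorem 10.** There is an absolute $\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$, and consider any $\delta$-correct KLD learner that outputs a Mallows model.

(a) For every $\phi$ and every center, $\mathbb EN\gtrsim(M/\epsilon)\log(1/\delta)$.

(b) For every $\phi$ with $\epsilon\le\epsilon_0M^3\rho^2$, there is a center for which $\mathbb EN$ is at least a constant times the right side of (10).

Consequently, the worst-case complexity over $\phi$ is $\Theta(M(M+\log(1/\delta))/\epsilon)$.

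*Proof.* **(a)** We find $\theta'$, and a point $\mu$ between $\theta$ and $\theta'$, such that
$$\Lambda(\theta,\mu)>\epsilon,\qquad\Lambda(\theta',\mu)>\epsilon,\qquad\max_{k<M}\mathrm{kl}(p_k(\theta),p_k(\theta'))\lesssim\epsilon/M.$$
Now $\Lambda(\theta,\cdot)$ grows with the distance from $\theta$. So by (7), valid outputs for $\theta$ and for $\theta'$ lie on opposite sides of $\mu$, and (4) gives the claim. Let $C$ be a large absolute constant.

Suppose first that $M\phi\ge C\epsilon$. Put $h=W^{-1}\sqrt{C\epsilon/(M\phi)}$, $\theta'=\theta+h$ and $\mu=\theta+h/2$. Since $h\le1/W$, we have $\psi''\asymp M\phi W^2$ on $[\theta,\theta']$. So both values of $\Lambda$ are $\gtrsim C\epsilon$.

By Lemma 1(c) and (3), a comparison of gap $k$ has divergence at most $(k+1)^2h^2q_k/2$. Lemma 1(d) gives $(k+1)^2q_k\lesssim\phi W^2$, using its first bound for $\theta\le1$ and its second for $\theta>1$. So the divergence is $O(C\epsilon/M)$.

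Suppose next that $M\phi<C\epsilon$. Define $\mu$ by $e^{-\mu}=eC\epsilon/M$, so that $\theta>\mu+1$. Let $\theta'=\mu-1$, which is positive for small $\epsilon_0$. Since $\psi''(t)\gtrsim Me^{-t}$, both values of $\Lambda$ are again $\gtrsim C\epsilon$. Each comparison has divergence at most $\log(1/p_1(\theta'))\le e^{-\theta'}=e^2C\epsilon/M$.

**(b) Valid outputs are close to the center.** We have $\theta\ge2\rho$. If $\hat\theta\le\rho$, then
$$\Lambda(\theta,\hat\theta)\ge\int_\rho^{2\rho}(t-\rho)\psi''(t)\,dt\gtrsim\min(M^3\rho^2,M)\ge\epsilon/\epsilon_0.$$
So for small $\epsilon_0$, a valid output $(\hat\theta,\pi)$ has $\hat\theta>\rho$. Lemma 1(b) gives $2p_k-1\gtrsim\min(1,k\rho)$. By (7), the sum of $\min(1,\rho\cdot\text{gap})$ over the inverted pairs is therefore $O(\epsilon/\rho)$.

If a pair of gap $k$ is inverted, each item between its two ends is inverted with one of them. The sum is then $\gtrsim k\min(1,k\rho)$, which forces $k\rho\lesssim1$. So every term of the sum is $\gtrsim\rho\cdot\text{gap}$, and (2) gives
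$$\|\pi-\sigma\|\le U:=C_1\sqrt\epsilon/\rho$$
for an absolute constant $C_1$.

**Getting this close is costly.** Let $\sigma$ be uniform. The first term of (10) is at most $M^2/\epsilon$. By (a), we may thus assume that $M$ exceeds a large constant, and in particular that $M\ge1024$.

Moreover, $\log(1+Mx)\le\log(1+M\min(1,x))+x$ for $x>0$. Using (a) again, it suffices to prove either $\mathbb EN\gtrsim M^2/\epsilon$ or
$$\mathbb EN\gtrsim M\rho^{-2}\log\big(1+M\min(1,\rho^2/\epsilon)\big).\tag{13}$$

If $\theta>1$, then $U=O(1)$, and an output is valid for at most $(2U+1)^M$ centers. Apply (5), with $Q$ answering by fair coins. This gives $\mathbb EN\gtrsim M\log M$, and hence (13).

Let $\theta\le1$, and put $B=\lceil32U/\sqrt M\rceil$. For small $\epsilon_0$ we have $B\le M/2$. For $a\in[M-B]$, let $\sigma^a$ exchange the items of ranks $a$ and $a+B$. Let $E_{\sigma,a}$ be the event that $\|\pi-\sigma\|\le U$ and that $\pi$ orders these two items as $\sigma$ does. Let $\alpha$ and $\beta$ be the averages of $\mathbb P_\sigma(E_{\sigma,a})$ and $\mathbb P_{\sigma^a}(E_{\sigma,a})$ over $\sigma$ and $a$.

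The squared displacements of an inverted pair of gap $B$ sum to at least $B^2/2$, and each item lies in at most two pairs of that gap. So $\pi$ inverts at most $4\|\pi-\sigma\|^2/B^2$ such pairs. This gives
$$\alpha\ge\tfrac34\Big(1-\frac{8U^2}{MB^2}\Big)\ge\tfrac12.$$

Since $\sigma\mapsto\sigma^a$ is an involution, $\beta$ is also the average of $\mathbb P_\sigma(E_{\sigma^a,a})$. On this event, $\|\pi-\sigma\|\le U+\sqrt2B$, and $\pi$ inverts the $a$-th pair. Hence
$$\beta\le\frac{8(U+\sqrt2B)^2}{MB^2}\le\frac{16U^2}{MB^2}+\frac{32}M\le\frac1{16}.$$

A comparison is affected by at most four of the exchanges. Each changes its logit by at most $2B\theta$, and so contributes a divergence of at most $B^2\theta^2/2$ by (3). Averaging (4) gives
$$2B^2\theta^2\,\mathbb EN\ge(M-B)\,\mathrm{kl}(\alpha,\beta)\ge\frac M8\log\frac1\beta.$$
If $B\ge2$, then $B^2\theta^2\lesssim\epsilon/M$, so $\mathbb EN\gtrsim M^2/\epsilon$. If $B=1$, then $1/\beta\ge16$ and $1/\beta\gtrsim M\min(1,\rho^2/\epsilon)$, which gives (13).

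For the worst-case claim, apply (b) with $\rho^2=\epsilon/M$ when $M^2\ge1/\epsilon_0$, and apply (a) otherwise. Theorem 9 gives the matching upper bound. ∎

**Remark 11.** BHS asked in their Remark 8 whether KLD admits a more efficient solution. For fixed $\phi$, $\epsilon$ and $\delta$, Theorem 9 lowers their bound from order $M^4\log M$ to order $M\log M$. The condition in Theorem 10(b) excludes only models within KL divergence $O(\epsilon)$ of the uniform distribution, because $\Lambda(\theta,0)\lesssim M^3\theta^2$.

## 7. Conclusion and future work

The dependence of Mallows comparisons on rank distance helps with all three goals. It lets chains of wins reject competitors cheaply, lets neighboring links share the cost of verification, and allows the distribution to be learned without identifying its center.

Some questions remain. Theorems 4 and 6 are tight for fixed $\phi$, and we have not determined the optimal cost when $\phi$ varies with $M$. Theorem 10 covers learners that output a Mallows model, and leaves open whether other outputs can help. Finally, the algorithms are designed for analysis. Their constants and lower-order terms are large, and we have not evaluated them experimentally.
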